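\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\bk}{\mathbf k}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\ketbra}[2]{\lvert #1\rangle\!\langle #2\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
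\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\quad\ignorespaces}
\title{\textbf{Exact strong converse exponents for quantum communication\\over low-noise bosonic Gaussian channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how fast the fidelity of unassisted quantum communication decays above the unconstrained capacity of low-noise bosonic Gaussian channels. For the additive-noise channel that adds $\nu<1/32$ photons per mode, every $n$-mode entanglement-generation code operating $\Delta$ nats above capacity has fidelity at most $\exp[-n(\Delta-1+e^{-\Delta})]$, and this exponent is optimal for every $\Delta>0$. For the thermal attenuator and amplifier, with transmissivity or gain $\eta$ and bath occupation $N$, we bound the fidelity by the order-$\alpha$ R\'enyi entropy of the bath whenever $\alpha>1$ and $\abs{1-\eta}(2N+\alpha)\leq1/16$. For $N>0$, this gives the exact exponent on the corresponding interval of rates above capacity. For these low-noise channels with nonzero additive or thermal noise, we also determine the second-order coding rate. The bounds allow arbitrary encoded states, of any energy, and arbitrary joint decoders. The proof studies a maximizer of a Schatten-norm functional of the channel dilation. Adding or removing one photon gives four inequalities for the environment state of the maximizer. They combine into a sum of squares, which controls the derivative of the maximum with respect to the channel parameters.
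\end{abstract}

\tableofcontents

\section{Introduction}

Above the quantum capacity of a channel, one expects the fidelity of every code to fall exponentially with the number of channel uses. The strong converse exponent is the slowest decay that codes of a given rate can achieve. It contains more information than the capacity, because it depends on how well a code can exploit rare behavior of the noise. To compute it, one must control encoders that are entangled across all channel uses, on events of exponentially small probability.

This paper computes the exponent for the phase-insensitive bosonic Gaussian channels at low noise: at all rates for additive noise, and on an explicit interval of rates for thermal attenuation and amplification. These channels model optical links with excess noise and the random displacements against which oscillator codes are designed. Holevo and Werner evaluated their coherent information on thermal inputs~\cite{HW}, and Harrington and Preskill studied lattice codes for additive noise~\cite{HP}. The degradability argument that gives the capacity for a vacuum bath~\cite{WPG} does not apply when the bath is thermal. We impose no energy constraint.

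\paragraph{Literature review.}
In finite dimensions, the strong converse for quantum communication was proved in 2026, first for degradable and antidegradable channels~\cite{Kondra} and then for all channels~\cite{CT,BT}. Earlier partial results appear in~\cite{MW,TWW}. Cheng and Tomamichel expressed the exponent for entanglement generation through a regularized R\'enyi coherent information~\cite{CT}. Their formula involves an optimization over arbitrarily many channel uses. Arqand and Smith determined the exponent for bosonic dephasing under a photon-number cutoff~\cite{AS}.

For Gaussian channels, Ref.~\cite{WTB} gives strong converse rates that remain valid with two-way classical assistance. With excess noise, these rates exceed the Holevo--Werner rate. Wilde proved the strong converse at the unassisted capacity of the pure-loss channel, with fidelity $O(1/n)$~\cite{Wilde}. He asked for exponential decay, for the behavior at rate gaps of order $1/\sqrt n$, and for an extension to thermal noise. His paper is our starting point.

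The capacities of low-noise Gaussian channels were found recently by Mele et al.~\cite{Mele}, Pirandola~\cite{Pirandola}, and Zhuang~\cite{Zhuang}, who showed that the Holevo--Werner rate is optimal. For additive noise, Ref.~\cite[Corollary~2]{Pirandola} covers $\nu\leq(\sqrt7-1)/12$, a larger region than ours. Those capacity theorems rest on bounds for the coherent information and do not determine the fidelity above capacity. Finite-dimensional counterparts appear in~\cite{Bhalerao,MF}. Mao and Fang~\cite{MF} also obtained second-order expansions, under noise thresholds that shrink with the dimension. Our proofs do not use these results.

\paragraph{Contribution and proof idea.}
Theorem~\ref{thm:main} bounds the fidelity of every code, at every blocklength and with no prefactor. It applies to additive noise $\nu<1/32$ at all R\'enyi orders $\alpha>1$, and to thermal attenuators and amplifiers when $\abs{1-\eta}(2N+\alpha)\leq1/16$. For nonzero noise, Theorem~\ref{thm:exponent} shows that each of these bounds is exponentially tight at one rate, and Theorem~\ref{thm:second} gives the second-order expansion. To our knowledge, this is the first exact strong converse exponent for unassisted quantum communication over a Gaussian channel with excess noise and positive capacity.

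We take two ideas from~\cite{Wilde}. A dark-mode relation moves a mode operator from the receiver to the environment, and a partial-trace inequality turns that relation into an estimate on a reduced state. The receiver--environment symmetry used there is lost at positive temperature. In exchange, a purified thermal bath provides a second dark-mode relation, so that creation operators can be moved as well.

We apply these tools to a maximizer of a R\'enyi functional of the channel. Maximality supplies two further inequalities, obtained by adding and removing a photon at the input. At low noise, the four inequalities force the bath purifier of the maximizer to have, up to a controlled error, no more photons than a specific thermal state. That photon number is the derivative of the logarithm of the maximum with respect to the bath parameter, and integration gives the sharp bound. Analyzing a maximizer through its optimality conditions is a familiar method for norms of Gaussian channels~\cite{DTG}. Here we never need to show that the maximizer is Gaussian.

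\paragraph{Paper organization.}
Section~\ref{sec:main} contains the definitions and the main results. Section~\ref{sec:functional} bounds the fidelity by a Schatten-norm functional. Section~\ref{sec:moments} derives the four inequalities, and Section~\ref{sec:sharp} turns them into a sharp bound on the functional. Section~\ref{sec:completion} proves the coding theorems, and Section~\ref{sec:conclusion} discusses what remains open. Appendix~\ref{app:scalar} proves some elementary scalar estimates.

\section{Channels, code model, and main theorems}\label{sec:main}

\subsection{Notation and the three channel families}

Logarithms are natural, and rates are in nats per mode. Subscripts on a vector denote its reduced operators. Negative powers of positive operators are taken on their supports. We write $\widehat N_X$ for the total photon number of a system $X$. The thermal state with mean photon number $N$ is
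\begin{equation}
 \theta_N\coloneqq(1-x)\sum_{k\geq0}x^k\proj k,\qquad x\coloneqq\frac N{N+1}.
\end{equation}
Its von Neumann and R\'enyi entropies are
\begin{equation}
 H(\theta_N)=(N+1)\ln(N+1)-N\ln N,\qquad
 H_\alpha(\theta_N)=\frac{\ln[(N+1)^\alpha-N^\alpha]}{\alpha-1}.
\end{equation}
The relative entropy is denoted by $D(\cdot\|\cdot)$.

For $\eta>0$ with $\eta\neq1$, let $U_\eta$ be the two-mode Gaussian unitary that acts on an input mode $a$ and a bath mode $d$ with the Heisenberg relations
\begin{equation}\label{eq:heisenberg}
\begin{aligned}
 b&=\sqrt\eta\,a+\sqrt{1-\eta}\,d,& e&=\sqrt{1-\eta}\,a-\sqrt\eta\,d&&(\eta<1),\\
 b&=\sqrt\eta\,a+\sqrt{\eta-1}\,d^\dagger,& e&=\sqrt{\eta-1}\,a^\dagger+\sqrt\eta\,d&&(\eta>1).
\end{aligned}
\end{equation}
The channel $\cG_{\eta,N}$ prepares the bath in $\theta_N$, applies $U_\eta$, and keeps the mode $b$. It is the thermal attenuator for $\eta<1$ and the thermal amplifier for $\eta>1$. The additive-noise channel $\cA_\nu$, with $\nu>0$, displaces its input by a random $\xi\in\mathbb C$ with density $e^{-\abs\xi^2/\nu}/(\pi\nu)$. The families are related by
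\begin{equation}\label{eq:compose}
 \cG_{\eta,0}\circ\cA_\nu=\cG_{\eta,N},\qquad N=\frac{\eta\nu}{1-\eta},\qquad 0<\eta<1.
\end{equation}

Set $q_\eta\coloneqq\ln(\eta/\abs{1-\eta})$. For $\alpha>1$, define
\begin{equation}
 Q_\alpha(\cG_{\eta,N})\coloneqq q_\eta-H_\alpha(\theta_N),\qquad
 Q_\alpha(\cA_\nu)\coloneqq-\ln\nu-\frac{\ln\alpha}{\alpha-1}.
\end{equation}
The limits as $\alpha\downarrow1$ are the Holevo--Werner rates $Q=q_\eta-H(\theta_N)$ and $Q=-\ln(e\nu)$. They are positive in all the noise regions below, and our theorems imply that they are the quantum capacities there.

\subsection{Codes and fidelity}

We use the code model of~\cite{Wilde}. Let $\Phi_M$ be the maximally entangled state of two $M$-dimensional systems $R$ and $\widehat R$. An $(n,M)$ code for a channel $\cN$ is a pair of a state $\rho_{RA^n}$ and a decoding channel $\cD\colon B^n\to\widehat R$. It has fidelity
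\begin{equation}
 F\coloneqq\Tr\bigl[\Phi_M(\id_R\otimes\cD\circ\cN^{\otimes n})(\rho_{RA^n})\bigr].
\end{equation}
The state is arbitrary, and no assistance is available. Let $F^*(n,M)$ be the supremum of $F$ over all such codes. The strong converse exponent at rate $\mathsf R$ is
\begin{equation}
 E_{\rm sc}(\mathsf R)\coloneqq\lim_{n\to\infty}-\frac1n\ln F^*(n,\lceil e^{n\mathsf R}\rceil),
\end{equation}
when the limit exists.

\begin{theorem}[R\'enyi fidelity bound]\label{thm:main}
Let $\alpha>1$. Suppose that the channel is $\cA_\nu$ with $0<\nu<1/32$, or $\cG_{\eta,N}$ with $N\geq0$ and
\begin{equation}\label{eq:lownoise}
 \abs{1-\eta}(2N+\alpha)\leq\frac1{16}.
\end{equation}
Then, for all $n,M\in\mathbb N$, every $(n,M)$ code satisfies
\begin{equation}\label{eq:main}
 F\leq\exp\Bigl[-\frac{\alpha-1}{\alpha}\bigl(\ln M-nQ_\alpha\bigr)\Bigr].
\end{equation}
\end{theorem}

\begin{theorem}[Exact exponent]\label{thm:exponent}
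\textup{(a)} For $\cA_\nu$ with $0<\nu<1/32$ and every $\Delta>0$,
\begin{equation}
 E_{\rm sc}(Q+\Delta)=\Delta-1+e^{-\Delta}.
\end{equation}
\textup{(b)} For $\cG_{\eta,N}$ with $N>0$, let $\alpha>1$ satisfy~\eqref{eq:lownoise}, and put $N_\alpha\coloneqq x^\alpha/(1-x^\alpha)$. Then
\begin{equation}
 E_{\rm sc}\bigl(q_\eta-H(\theta_{N_\alpha})\bigr)=D(\theta_{N_\alpha}\|\theta_N).
\end{equation}
At each of these rates $\mathsf R$, the bound $F\leq e^{-nE_{\rm sc}(\mathsf R)}$ holds for every $n$ and every code with $M\geq e^{n\mathsf R}$.
\end{theorem}

As $\alpha$ increases from one, the rate in part~(b) sweeps out an interval that begins at the capacity. For example, if $\eta=0.995$ and $N=1$, the capacity is $q_\eta-2\ln2$, and the interval extends beyond $q_\eta-0.01$.

\begin{theorem}[Second-order rate]\label{thm:second}
Suppose that the channel is $\cA_\nu$ with $0<\nu<1/32$, or $\cG_{\eta,N}$ with $N>0$ and $\abs{1-\eta}(2N+1)\leq1/16$. Fix $0<\epsilon<1$, and let $M^*(n,\epsilon)$ be the largest $M$ with $F^*(n,M)\geq1-\epsilon$. Then
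\begin{equation}
 \ln M^*(n,\epsilon)=nQ+\sqrt{n\mathsf V}\,\Phi_{\rm G}^{-1}(\epsilon)+O(\ln n).
\end{equation}
Here $\Phi_{\rm G}$ is the standard normal distribution function, $\mathsf V=1$ for $\cA_\nu$, and $\mathsf V=N(N+1)\ln^2(1+1/N)$ for $\cG_{\eta,N}$.
\end{theorem}

\subsection{Why the bath sets the exponent}

The following picture explains the formulas. At high input energy, a random code can correct a set of bath photon patterns of size up to about $e^{nq_\eta}/M$. Above capacity, this is too few to cover the typical patterns. The code can still cover the typical patterns of a colder bath $\theta_{N'}$, and these occur with probability about $e^{-nD(\theta_{N'}\|\theta_N)}$. Theorem~\ref{thm:exponent} says that no code has a better exponent, including codes on which many patterns act in the same way.

For the attenuator, some restriction on $\alpha$ is necessary, because a code can also gamble on losing unusually few photons. Take $N=0$ and $\eta<1$, and use the entire $m$-photon subspace as the code. Then $M=\binom{m+n-1}{m}$ and $F\geq\eta^m$. With $s=(\alpha-1)/\alpha$,
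\begin{equation}
 \sum_{m\geq0}\binom{m+n-1}{m}\eta^{m/s}=(1-\eta^{1/s})^{-n}\geq\Bigl(\frac s{1-\eta}\Bigr)^n .
\end{equation}
The largest term is within a factor $O(\sqrt n)$ of the sum. Hence~\eqref{eq:main} fails for large $n$ when $s>\eta$, that is, when $(1-\eta)\alpha>1$. At $N=0$, the range of $\alpha$ in~\eqref{eq:lownoise} is therefore optimal up to a constant factor.

\section{A Schatten-norm bound on the fidelity}\label{sec:functional}

\subsection{The functional}

Fix $\alpha>1$, and put
\begin{equation}
 s\coloneqq\frac{\alpha-1}{\alpha},\qquad\beta\coloneqq\frac1{1+s}.
\end{equation}
In Sections~\ref{sec:functional}--\ref{sec:sharp}, the letters $A$, $B$, and $E$ denote the input, receiver, and full environment of all $n$ channel uses. For a vector $\xi$ on $RBE$, let $\norm\xi_t\coloneqq(\Tr\xi_B^{t/2})^{1/t}$. This is the Schatten $t$-norm of $\xi$ regarded as an operator across the cut $B:RE$. For a bounded operator $V\colon A\to BE$, define
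\begin{equation}\label{eq:Z}
 Z(V)\coloneqq\sup\Bigl\{\norm{S^{1/2}V\phi}_{2\beta}^2:\ \phi\in R\otimes A,\ \norm\phi\leq1,\ S\geq0\text{ on }E,\ \Tr S^{1/s}\leq1\Bigr\},
\end{equation}
where $R$ is an arbitrary separable reference system.

Since $2\beta>1$, the function $Z^{1/2}$ obeys the triangle inequality. The value $Z(V)$ is unchanged by local unitaries on $B$ and $E$ and by adjoining a pure state to $E$. It does not increase when $V$ is preceded by a contraction, and it is lower semicontinuous under strong convergence of $V$. The next lemma is a form of the known one-shot converse by R\'enyi coherent information~\cite{SW,CT}. We include its short proof.

\begin{lemma}[One-shot converse]\label{lem:oneshot}
If $V$ is an isometric dilation of $\cN^{\otimes n}$, then every $(n,M)$ code satisfies $F\leq M^{-s}Z(V)$.
\end{lemma}

\begin{proof}
By linearity, we may take a pure input $\phi$. Let $J\colon B\to\widehat RC$ be an isometry dilating the decoder. Then $\sqrt F$ is the supremum of $\abs{\langle\Phi_M\otimes\xi|JV\phi\rangle}$ over unit vectors $\xi$ on $CE$ of finite Schmidt rank. Put $\sigma=\xi_E$ and $\xi'=\sigma^{-s/2}\xi$. The overlap equals $\langle J^\dagger(\Phi_M\otimes\xi')|\sigma^{s/2}V\phi\rangle$. Across the cut $\widehat RC:RE$, the vector $\Phi_M\otimes\xi'$ has Schatten $2/(1-s)$-norm $M^{-s/2}$, and applying $J^\dagger$ cannot increase this norm. The exponents $2/(1-s)$ and $2\beta$ are conjugate, so H\"older's inequality gives the claim with $S=\sigma^s$.
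\end{proof}

\subsection{A first estimate from coherent states}

Purify the bath with a mode $f$, which joins $e$ in the environment. For $0\leq x<1$, define
\begin{equation}
 V_{\eta,x}\coloneqq U_\eta\Bigl(I\otimes\sum_{k\geq0}x^{k/2}\ket k_d\ket k_f\Bigr).
\end{equation}
Then $\sqrt{1-x}\,V_{\eta,x}$ is an isometric dilation of $\cG_{\eta,N}$. The following crude bound will be the initial condition for a differential inequality.

\begin{lemma}[Initial estimate]\label{lem:initial}
For all $\eta\neq1$ and $0\leq x<1$,
\begin{equation}
 Z(V_{\eta,x}^{\otimes n})\leq\biggl[\frac{e^{sq_\eta}}{\min\{1,\eta\}\,(1-\sqrt x)^2}\biggr]^n .
\end{equation}
\end{lemma}

\begin{proof}
First let $x=0$. In terms of $n$-mode coherent states,
\begin{equation}
 V_{\eta,0}^{\otimes n}=\max\{1,\eta\}^{n/2}\int\frac{d^{2n}\xi}{\pi^n}\,\ket{\sqrt\eta\,\xi}_B\ket{\xi'}_E\bra\xi_A ,
\end{equation}
where $\xi'=\sqrt{1-\eta}\,\xi$ for $\eta<1$ and $\xi'=\sqrt{\eta-1}\,\bar\xi$ for $\eta>1$. The first case is the action of a beam splitter on coherent states. In the second, a Gaussian integration gives the known normally ordered kernel $\eta^{-1/2}\exp[b^\dagger(a+\sqrt{\eta-1}\,e^\dagger)/\sqrt\eta]$ in each mode.

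Consider the map that sends an $RE$-valued function $m$ to $\int\pi^{-n}d^{2n}\xi\,\ket{\sqrt\eta\,\xi}\otimes m(\xi)$. Its norm is at most $1$ from $L^1$ to the Schatten $1$-norm, and it is $\eta^{-n/2}$ from $L^2$ to the Schatten $2$-norm. By complex interpolation, its norm at the exponent $2\beta$ is at most $\eta^{-n(1-s)/2}$. Apply this to $m(\xi)=S^{1/2}\ket{\xi'}\otimes\langle\xi|\phi\rangle$. The inequalities of H\"older and Jensen give
\begin{equation}
 \norm m_{L^{2\beta}}^2\leq\Bigl(\int\frac{d^{2n}\xi}{\pi^n}\bra{\xi'}S^{1/s}\ket{\xi'}\Bigr)^s\norm\phi^2\leq\abs{1-\eta}^{-ns}.
\end{equation}
Multiplying the three factors proves the case $x=0$. For $x>0$, use
\begin{equation}
 \sum_kx^{k/2}\ket k\ket k=\int\frac{d^2\xi}{\pi\sqrt x}\,e^{-(x^{-1/2}-1)\abs\xi^2}\ket\xi\ket{\bar\xi}.
\end{equation}
The positive weight has total mass $(1-\sqrt x)^{-1}$. A displacement of the bath before $U_\eta$ equals a product of local displacements after it. The triangle inequality for $Z^{1/2}$ completes the proof.
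\end{proof}

\section{Moment inequalities at a maximizer}\label{sec:moments}

To ensure that a maximizer exists, we damp the input. We also allow the parameters to differ between modes. Throughout this section,
\begin{equation}\label{eq:damped}
 V=\bigotimes_{i=1}^nV_{\eta_i,x_i}\,e^{-\mu_ia_i^\dagger a_i/2},\qquad\eta_i\neq1,\quad0<x_i<1,\quad\mu_i>0.
\end{equation}
We work with one channel use at a time and drop its index $i$. The states that appear may be arbitrarily correlated across all uses.

\subsection{Dark-mode relations for a thermal bath}

Put $\gamma\coloneqq1-\eta$, which is negative for an amplifier. Define a number $\zeta$ and two environment operators $g$ and $h$ by
\begin{equation}
\begin{aligned}
 \zeta&=x,& g&=\sqrt{\eta/\gamma}\;e,& h&=f^\dagger/\sqrt{x\gamma}&&(\eta<1),\\
 \zeta&=1/x,& g&=\sqrt{\eta/\abs\gamma}\;e^\dagger,& h&=-\sqrt{x/\abs\gamma}\;f&&(\eta>1).
\end{aligned}
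\end{equation}
In both cases,
\begin{equation}\label{eq:ccr}
 [g,g^\dagger]=\frac\eta\gamma,\qquad[h,h^\dagger]=-\frac1{\zeta\gamma},\qquad[g,h^\dagger]=0.
\end{equation}
Set
\begin{equation}
 u\coloneqq g+\zeta h,\qquad v\coloneqq g+h,\qquad u'\coloneqq\eta u+\gamma g,\qquad v'\coloneqq\eta v+\gamma g,
\end{equation}
so that $[u,v^\dagger]=-1$ and $[u',v'^\dagger]=\eta$. The purified bath is annihilated by both $d-\sqrt x f^\dagger$ and $d^\dagger-f/\sqrt x$. Solving~\eqref{eq:heisenberg} for $d$ turns these two facts into
\begin{equation}\label{eq:darkB}
 bV=uV,\qquad b^\dagger V=v^\dagger V.
\end{equation}
Solving~\eqref{eq:heisenberg} for $a$ gives $\sqrt\eta\,a=\eta b+\gamma g$, and hence
\begin{equation}\label{eq:darkA}
 \sqrt\eta\,Va=e^{\mu/2}u'V,\qquad\sqrt\eta\,Va^\dagger=e^{-\mu/2}v'^\dagger V.
\end{equation}
Thus all four ladder operators of the input and the receiver can be moved to the environment.

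\subsection{Existence and optimality conditions}

\begin{lemma}[Maximizers]\label{lem:max}
For $V$ as in~\eqref{eq:damped}, the value $Z(V)$ is finite, positive, and continuous in the parameters. Rescale $V$ so that $Z(V)=1$. Then there are a unit vector $\phi$ on $RA$, states $\tau$ on $B$ and $\sigma$ on $E$, and a contraction $W\colon A\to\supp\tau\otimes E$ with the following properties.
\begin{enumerate}
\item $\sigma^{s/2}V=\tau^{s/2}W$, and $\chi\coloneqq W\phi$ is a unit vector with $\chi_B=\tau$ and $\chi_E=\sigma$.
\item For every $t>0$ there is $c>0$ such that $e^{c\widehat N_B}\tau^t$ and $e^{c\widehat N_E}\sigma^t$ are bounded and $\phi$ is in the domain of $e^{c\widehat N_A}$.
\item $V\phi=\tau^{s/2}\sigma^{-s/2}\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{1. Existence.}
Regarded as a vector on $ABE$, the operator $V$ is a multiple of a centered pure Gaussian state. Its Bargmann function is the exponential of a quadratic form whose matrix has norm less than one and depends smoothly on the parameters. For small $c>0$, the operator $e^{c(\widehat N_B+\widehat N_E)}Ve^{c\widehat N_A}$ is therefore Hilbert--Schmidt, and it is locally smooth in the parameters. For any operator $V'$, H\"older's inequality gives
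\begin{equation}\label{eq:holder}
 Z(V')^{1/2}\leq\norm{e^{-c\widehat N_B}}_{2/s}\norm{e^{c\widehat N_B}V'}_\infty .
\end{equation}
This proves finiteness and continuity.

The objective in~\eqref{eq:Z} depends only on $\rho=\phi_A$ and $S$, which range over sets compact in the weak operator topology. If $V$ is truncated to finitely many Fock states, the objective is weakly continuous. By~\eqref{eq:holder}, the truncated objectives converge uniformly. Hence a maximizer exists. By homogeneity, it has $\norm\phi=1$ and $S=\sigma^s$ for a state $\sigma$. Put $\psi=V\phi$ and $X=(\sigma^{s/2}\psi)_B$. Then $\tau\coloneqq X^\beta$ is a state, and $X^{\beta-1}=\tau^{-s}$.

\step{2. First variations.}
Let $X'\geq0$ be trace class, and put $Y=X+tX'$ with $t>0$. Klein's inequality and operator monotonicity give
\begin{equation}
 \Tr Y^\beta-\Tr X^\beta\geq\beta t\Tr[Y^{\beta-1}X']\geq\beta t\Tr\bigl[(X+t\norm{X'}_\infty)^{\beta-1}X'\bigr].
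\end{equation}
If the left side is at most $\beta Ct+o(t)$, monotone convergence shows that $X'$ is supported on $\supp\tau$ and that $\Tr\tau^{-s}X'\leq C$.

Apply this to the variation $\rho\to\rho+t\proj\xi$. By maximality, we may take $C=\norm\xi^2$. Thus $W\coloneqq\tau^{-s/2}\sigma^{s/2}V$ is a contraction with $\tau^{s/2}W=\sigma^{s/2}V$, and $\chi_B=\tau^{-s/2}X\tau^{-s/2}=\tau$.

Next apply it to $S\to\sigma^s+t\proj\xi$. The Schatten $1/s$-norm of this operator is $1+t\bra\xi\sigma^{1-s}\ket\xi+o(t)$. Hence the partial inner product $\langle\xi|\psi\rangle$ is supported on $\supp\tau$, and
\begin{equation}
 \norm{\tau^{-s/2}\langle\xi|\psi\rangle}^2\leq\bra\xi\sigma^{1-s}\ket\xi\qquad\text{for all }\xi\in E.
\end{equation}
In particular, $\psi$ is supported on $\supp\tau\otimes\supp\sigma$. The left side is the quadratic form of an operator $G$ with $0\leq G\leq\sigma^{1-s}$. Since $\Tr\sigma^sG=\norm\chi^2=1=\Tr\sigma^s\sigma^{1-s}$, we have $G=\sigma^{1-s}$. Therefore $\chi_E=\sigma^{s/2}G\sigma^{s/2}=\sigma$.

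\step{3. Decay.}
We have $\tau^{1+s}=X\leq Ce^{-2c\widehat N_B}$. Operator monotonicity of fractional powers gives the assertion about $\tau^t$. In particular, $\tau^{-s/2}\chi$ has finite norm. A contraction that preserves the norm of $\phi$ satisfies $W^\dagger W\phi=\phi$. Thus $\phi=V^\dagger\sigma^{s/2}\tau^{-s/2}\chi$, which gives the assertion about $\phi$. Finally, $\sigma^{1-s/2}=\Tr_{RB}\ketbra{\psi}{\tau^{-s/2}\chi}$, so $e^{c\widehat N_E}\sigma^{1-s/2}$ is bounded. Operator monotonicity again extends this to all positive powers. Hence $\sigma^{-s/2}\chi$ has finite norm, and property~3 follows from the support of $\psi$.
\end{proof}

Property~2 justifies applying polynomials in the mode operators in the calculations below. For a bounded $V'\colon A\to BE$, define the linear functional $\Lambda(V')\coloneqq\langle\tau^{-s/2}\chi|\sigma^{s/2}V'\phi\rangle$. If $O_A$, $O_B$, and $O_E$ are polynomials in the mode operators of the indicated systems, Lemma~\ref{lem:max} gives
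\begin{equation}\label{eq:Lambda}
 \Lambda(VO_A)=\bra\phi O_A\ket\phi,\qquad\Lambda(O_BV)=\Tr\tau O_B,\qquad\Lambda(O_EV)=\Tr\sigma O_E.
\end{equation}
Since $\norm{\tau^{-s/2}\chi}_{2/(1-s)}=1$, H\"older's inequality also gives
\begin{equation}\label{eq:support}
 Z(V')\geq\abs{\Lambda(V')}^2,\qquad\text{with equality at }V'=V.
\end{equation}

\subsection{Four one-photon estimates}

Choose an eigenbasis $\{\ket j\}$ of $\sigma$, with eigenvalues $\sigma_j$. For a pair $(j,k)$, put
\begin{equation}
 z\coloneqq\sigma_k/\sigma_j,\qquad p\coloneqq z^{1-s},\qquad r\coloneqq z^s,
\end{equation}
so that $z=p^\alpha$ and $r=p^{\alpha-1}$. Inside the brackets $\Sigma[\cdot]$ defined next, the letters $g,h,u,v,u',v'$ stand for the matrix elements $\bra kg\ket j$, and so on. A product $OO'$ of two such linear expressions means $\re(\overline OO')$. For a quadratic form $\mathcal F$ in $g$ and $h$ whose coefficients depend on $z$, define
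\begin{equation}
 \Sigma[\mathcal F]\coloneqq\sum_{j,k}\sigma_j\,\mathcal F(z;g,h).
\end{equation}
Pairs with $\sigma_j=\sigma_k=0$ are omitted. If exactly one eigenvalue vanishes, the summand is defined as its limit when that eigenvalue decreases to zero, with the matrix elements fixed. Identities and inequalities that hold for $0<z<\infty$ can then be summed. In particular,
\begin{equation}
 \Sigma[z^tOO']=\re\Tr[\sigma^{1-t}O^\dagger\sigma^tO']\quad(0\leq t\leq1),\qquad\Sigma[(z-1)OO']=[O',O^\dagger],
\end{equation}
where $\sigma^0=I$.

By~\eqref{eq:darkB}, both $uV\phi$ and $v^\dagger V\phi$ are supported on $\supp\sigma$. Together with property~3, this shows that $\bra ku\ket j=0$ when $\sigma_k=0<\sigma_j$, and that $\bra kv\ket j=0$ when $\sigma_j=0<\sigma_k$. Hence $\Sigma[z^{s-1}u^2]$ and $\Sigma[z^{2-s}v^2]$ receive contributions only from pairs of positive eigenvalues. We show below that these two sums are finite. Every other term that we use has coefficients that are $O(1+z)$, so all sums converge absolutely.

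Define
\begin{equation}\label{eq:yw}
 y\coloneqq\gamma(p-1)g,\qquad w\coloneqq pv-u=(p-1)g+(p-\zeta)h.
\end{equation}
These expressions measure the distance from the expected high-energy optimum, in which $g$ has its weight at $p=1$ and $h$ has its weight at $p=\zeta$.

\begin{lemma}[One-photon estimates]\label{lem:four}
Let $n_a\coloneqq\bra\phi a^\dagger a\ket\phi$ and $\delta\coloneqq\eta(e^\mu-1)(n_a+1)$. Then
\begin{align}
 K_1&\coloneqq\Sigma[u'(v'-ru')]\geq0,& K_2&\coloneqq\Sigma[pv'(ru'-v')]\geq-\delta,\label{eq:K}\\
 L_1&\coloneqq s-\Sigma[ruw]\geq\Sigma[rw^2],& L_2&\coloneqq\Sigma[vw]-s\geq\Sigma[w^2/p].\label{eq:L}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:darkA}, $\eta Va^\dagger a=v'^\dagger u'V$. Applying $\Lambda$ and using $[u',v'^\dagger]=\eta$ gives
\begin{equation}
 \Sigma[u'v']=\eta n_a,\qquad\Sigma[zu'v']=\eta(n_a+1).
\end{equation}
The same relations give $\sqrt\eta\,Wa\phi=e^{\mu/2}\sigma^{s/2}u'\sigma^{-s/2}\chi$ and $\sqrt\eta\,Wa^\dagger\phi=e^{-\mu/2}\sigma^{s/2}v'^\dagger\sigma^{-s/2}\chi$. Since $W$ is a contraction,
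\begin{equation}
 e^\mu\Sigma[ru'^2]\leq\eta n_a,\qquad e^{-\mu}\Sigma[pv'^2]\leq\eta(n_a+1).
\end{equation}
This proves~\eqref{eq:K}.

For~\eqref{eq:L}, put $n_b=\Tr\tau b^\dagger b$. By~\eqref{eq:darkB}, $b^\dagger bV=uv^\dagger V$, and hence
\begin{equation}\label{eq:nb}
 \Sigma[zuv]=n_b,\qquad\Sigma[uv]=n_b+1.
\end{equation}
We now use the cross partial-trace inequality of~\cite[Lemma~3]{Wilde}: for every vector $\xi$ on $RBE$,
\begin{equation}\label{eq:cross}
 \norm{\sigma^{-1/2}\Tr_{RB}\ketbra\chi\xi}_2\leq\norm\xi.
\end{equation}
It holds in infinite rank as well. Indeed, if $\chi=\sum_k\sqrt{\sigma_k}\ket{\chi_k}\ket k$ is a Schmidt decomposition, the matrix elements on the left are $\langle\xi|\chi_k,j\rangle$, and Bessel's inequality applies.

Take $\xi=\tau^{s/2}b\tau^{-s/2}\chi$. By~\eqref{eq:darkB} and property~3, we have $b^\dagger\tau^{s/2}\chi=\tau^{s/2}\sigma^{s/2}v^\dagger\sigma^{-s/2}\chi$. Moving the receiver operators under the partial trace gives $\Tr_{RB}\ketbra\chi\xi=\sigma^{s/2}v^\dagger\sigma^{1-s/2}$. Therefore
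\begin{equation}\label{eq:B1}
 \Sigma[z^{2-s}v^2]\leq\Tr[\tau^{1-s}b^\dagger\tau^sb]\leq(1-s)n_b+s(n_b+1).
\end{equation}
The last step is the weighted arithmetic--geometric mean inequality in an eigenbasis of $\tau$. The same argument with $\xi=\tau^{s/2}b^\dagger\tau^{-s/2}\chi$ gives $\Tr_{RB}\ketbra\chi\xi=\sigma^{s/2}u\sigma^{1-s/2}$ and
\begin{equation}\label{eq:B2}
 \Sigma[z^{s-1}u^2]\leq\Tr[\tau^{1-s}b\tau^sb^\dagger]\leq(1-s)(n_b+1)+sn_b.
\end{equation}
Finally, $ruw+rw^2=z^{2-s}v^2-zuv$ and $w^2/p-vw=z^{s-1}u^2-uv$. Thus~\eqref{eq:nb}, \eqref{eq:B1}, and~\eqref{eq:B2} imply~\eqref{eq:L}.
\end{proof}

\section{The sharp bound on the functional}\label{sec:sharp}

Call the parameters of a mode \emph{admissible} if, with $N=x/(1-x)>0$, one of the following holds:
\begin{equation}\label{eq:admissible}
 \text{(A)}\quad\alpha\geq2\ \text{ and }\ \abs\gamma(2N+\alpha)\leq\tfrac1{16};\qquad\qquad
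 \text{(B)}\quad\alpha=2\ \text{ and }\ \abs\gamma(2N+1)\leq\tfrac18 .
\end{equation}
This section proves the following result.

\begin{proposition}[Sharp bound]\label{prop:sharp}
For admissible parameters and every $n$,
\begin{equation}
 \ln Z(V_{\eta,x}^{\otimes n})\leq n\,\Gamma(\eta,x),\qquad\Gamma(\eta,x)\coloneqq sq_\eta-\frac1\alpha\ln(1-x^\alpha).
\end{equation}
\end{proposition}

\subsection{Combining the estimates into a sum of squares}

We need three scalar functions of $p$, extended by continuity at their removable singularities:
\begin{equation}\label{eq:scalars}
 \varrho(p)\coloneqq\frac{r-1}{z-1},\qquad
 \ell_\zeta\coloneqq\frac{r-\zeta^{\alpha-1}}{p-\zeta},\qquad
 \lambda_\zeta\coloneqq\frac{\zeta\,[\varrho(\zeta)-\varrho(p)]}{(p-\zeta)\,\varrho(p)}.
\end{equation}
Note that $\varrho(1)=s$. The functions $\ell_1$ and $\lambda_1$ are obtained by replacing $\zeta$ with $1$, and $\varrho$ without an argument means $\varrho(p)$. Also put
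\begin{equation}
 \Psi\coloneqq\frac{\lambda_1-\lambda_\zeta}{\gamma},\qquad\omega\coloneqq\frac{\gamma}{1-\zeta^\alpha}>0.
\end{equation}

\begin{lemma}[Two identities]\label{lem:identities}
The quantities in Lemma~\ref{lem:four} satisfy
\begin{align}
 K_1+K_2+\eta^2(L_1+L_2)&=\Sigma\bigl[\ell_1(y^2+2\eta yw)\bigr],\label{eq:id1}\\
 K_1+\eta^2L_1+\eta\omega(L_1+\zeta^\alpha L_2)&=\Sigma\bigl[\Psi\ell_1y^2+\lambda_\zeta\ell_1(y^2+2\eta yw)-\eta\omega\zeta\ell_\zeta w^2\bigr].\label{eq:id2}
\end{align}
\end{lemma}

\begin{proof}
We have $v'-ru'=\eta(v-ru)-\ell_1y$ and $pv'-u'=\eta w+y$. The left side of~\eqref{eq:id1} is therefore
\[
 \Sigma\bigl[-(v'-ru')(pv'-u')+\eta^2(v-ru)w\bigr]=\Sigma\bigl[\ell_1y^2+\eta\ell_1yw-\eta(v-ru)y\bigr].
\]
Expanding shows that $-(v-ru)y=\ell_1yw+\gamma(\zeta-1)(z-1)gh$. By~\eqref{eq:ccr}, $\Sigma[(z-1)gh]=0$. This proves~\eqref{eq:id1}.

For~\eqref{eq:id2}, start from
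\[
 u'(v'-ru')=\eta^2ruw+\eta\gamma rgw+\gamma(z-r)gu'-(z-1)u'v'.
\]
Here $z-r=(z-1)(1-\varrho)$, and $\gamma\Sigma[(z-1)gu']=\Sigma[(z-1)u'v']=\eta$. Since $u'=g+\eta\zeta h$, summing gives
\begin{equation}\label{eq:ida}
 K_1+\eta^2L_1=\eta\gamma\bigl(\Sigma[rgw]-s\bigr)+\gamma\Sigma\bigl[(z-1)(s-\varrho)(g^2+\eta\zeta gh)\bigr].
\end{equation}
The two parts of the last term are evaluated by
\begin{equation}\label{eq:idb}
 \gamma^2(z-1)(s-\varrho)g^2=\lambda_1\ell_1y^2,\qquad
 \gamma\Sigma[(z-1)(s-\varrho)\zeta gh]=\Sigma[\lambda_\zeta\ell_1y(w-y/\gamma)].
\end{equation}
The first equation is the definition of $\lambda_1$. For the second, $\Sigma[(z-1)gh]=0$ allows us to replace the constant $s$ by $\varrho(\zeta)$. We then use $\zeta(z-1)(\varrho(\zeta)-\varrho)=\lambda_\zeta(r-1)(p-\zeta)$ and $(p-\zeta)h=w-y/\gamma$.

Next, comparing coefficients gives
\[
 ru-\zeta^\alpha v=(1-\zeta^\alpha)\bigl(r-(r-1)\lambda_\zeta\bigr)g+\zeta\ell_\zeta w.
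\]
The coefficients of $h$ agree by the definition of $\ell_\zeta$. The coefficients of $g$ agree because
\[
 (1-\zeta^{\alpha-1})(z-1)-(1-\zeta^\alpha)(r-1)=(r-\zeta^{\alpha-1})(p-1)-\zeta^{\alpha-1}(r-1)(p-\zeta).
\]
Multiplying by $\omega w$ and summing yields
\begin{equation}\label{eq:idc}
 \omega(L_1+\zeta^\alpha L_2)=\gamma\bigl(s-\Sigma[rgw]\bigr)+\Sigma\bigl[\lambda_\zeta\ell_1yw-\omega\zeta\ell_\zeta w^2\bigr].
\end{equation}
Add $\eta$ times~\eqref{eq:idc} to~\eqref{eq:ida}, substitute~\eqref{eq:idb}, and use $(\lambda_1-\eta\lambda_\zeta)/\gamma=\Psi+\lambda_\zeta$. The result is~\eqref{eq:id2}.
\end{proof}

The coefficient $\Psi$ is large when the noise is small. The next lemma, proved in Appendix~\ref{app:scalar}, makes this precise uniformly in $p$ and $\alpha$.

\begin{lemma}[Scalar estimates]\label{lem:scalar}
Let $\alpha\geq2$, write $p=e^{2\vartheta}$, and put $T\coloneqq\tanh(\alpha\vartheta)/\tanh\vartheta\in(1,\alpha]$. Then $0\leq\lambda_1,\lambda_\zeta\leq1$, and
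\begin{equation}
 \ell_1=\frac{T-1}2\Bigl(r+\frac1p\Bigr),\qquad
 \zeta\ell_\zeta\leq\frac{\alpha-1}2\Bigl(r+\frac{\zeta^\alpha}p\Bigr),\qquad
 \Psi\geq\frac{T}{4\sqrt3\,\abs\gamma(2N+\alpha)}.
\end{equation}
\end{lemma}

\begin{lemma}[Rigidity]\label{lem:rigid}
For an admissible mode, $\Sigma[\ell_1y^2+(r+1/p)w^2]\leq100\,\delta$.
\end{lemma}

\begin{proof}
Bernoulli's inequality gives $x^{-\alpha}-1\geq\alpha/N$. Hence
\begin{equation}\label{eq:omega}
 \omega\max\{1,\zeta^\alpha\}=\frac{\abs\gamma}{1-x^\alpha}\leq\frac{\abs\gamma(N+\alpha)}\alpha\leq\frac18 .
\end{equation}
Subtract one half of~\eqref{eq:id2} from~\eqref{eq:id1}. The left side becomes
\[
 \tfrac12K_1+K_2+\tfrac12\eta(\eta-\omega)L_1+\eta\bigl(\eta-\tfrac12\omega\zeta^\alpha\bigr)L_2,
\]
and all four coefficients are positive. Lemma~\ref{lem:four} and $0\leq\lambda_\zeta\leq1$ now give
\begin{equation}\label{eq:form}
 \Sigma\Bigl[\ell_1\bigl(\tfrac12\Psi-1\bigr)y^2-2\eta\ell_1\abs y\abs w+\eta^2\Omega w^2\Bigr]\leq\delta,
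\end{equation}
where
\begin{equation}\label{eq:Omega}
 \Omega\coloneqq\frac r2+\frac1p-\frac\omega{2\eta}\Bigl(r+\frac{\zeta^\alpha}p+\zeta\ell_\zeta\Bigr)
 \geq\frac r2+\frac1p-\frac{3\abs\gamma(N+\alpha)}{8\eta}\Bigl(r+\frac1p\Bigr).
\end{equation}
The inequality uses Lemma~\ref{lem:scalar}, Eq.~\eqref{eq:omega}, and $(\alpha+1)/\alpha\leq3/2$.

In case~(A), we have $\eta\geq31/32$, $\Omega\geq0.475(r+1/p)$, and $\Psi/2\geq1.15\,T$. The formula for $\ell_1$ gives
\[
 2\eta\ell_1\abs y\abs w\leq\tfrac{10}9(T-1)\ell_1y^2+0.45\,\eta^2(r+1/p)w^2.
\]
The summand in~\eqref{eq:form} is therefore at least $0.15\,\ell_1y^2+0.025\,\eta^2(r+1/p)w^2$.

In case~(B), we have $\eta\geq7/8$, $r=p$, $\ell_1=1$, and $\lambda_\zeta=\zeta/(1+\zeta)$. Thus $\Psi=1/[2\abs\gamma(2N+1)]\geq4$. Eq.~\eqref{eq:Omega} gives $\Omega\geq(11p+25/p)/28>1.18$. The summand is at least
\[
 \tfrac1{11}y^2+\eta^2(\Omega-1.1)w^2\geq\tfrac1{11}y^2+0.02\,\eta^2(p+1/p)w^2.
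\]
Both cases imply the claim.
\end{proof}

\subsection{Derivatives with respect to the channel parameters}

The derivatives below are those of~\eqref{eq:damped}, multiplied by the same constant that was used to normalize $V$.

\begin{lemma}[Derivative bounds]\label{lem:derivative}
Fix $\alpha$, a compact set of admissible $(\eta,x)$, and $\varepsilon>0$. There is a constant $C_\varepsilon$ such that, for any mode with parameters in this set,
\begin{align}
 2\re\Lambda(x\,\partial_xV)&\leq x\,\partial_x\Gamma+\varepsilon+C_\varepsilon\delta,\label{eq:dx}\\
 2\re\Lambda(\partial_\eta V)&\geq\partial_\eta\Gamma-C_\varepsilon\delta\qquad\text{if }\eta<1.\label{eq:deta}
\end{align}
The constant does not depend on $\mu$ or on the other modes.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\alpha$ and the compact set. Lemmas~\ref{lem:scalar} and~\ref{lem:rigid} give $\Sigma[\ell_1(y^2+w^2)]=O(\delta)$.

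By~\eqref{eq:yw}, it follows that $\Sigma[\ell_1(p-\zeta)^2h^2]=O(\delta)$. The ratio of $(p^{\alpha/2}-\zeta^{\alpha/2})^2$ to $\ell_1(p-\zeta)^2$ extends continuously to $p\in[0,\infty]$ and is thus bounded. Hence
\begin{equation}
 \norm{\sigma^{1/2}h-\zeta^{\alpha/2}h\sigma^{1/2}}_2^2=\Sigma\bigl[(z^{1/2}-\zeta^{\alpha/2})^2h^2\bigr]=O(\delta).
\end{equation}
Put $n_f=\Tr\sigma f^\dagger f$. For both the attenuator and the amplifier, the triangle inequality gives
\[
 \sqrt{n_f}\leq\sqrt{x^\alpha(n_f+1)}+O(\sqrt\delta).
\]
Square this, using $(c+c')^2\leq(1+t)c^2+(1+1/t)c'^2$ with small $t>0$, and solve for $n_f$. The result is $n_f\leq x^\alpha/(1-x^\alpha)+\varepsilon+C_\varepsilon\delta$. Since $x\,\partial_xV=\frac12f^\dagger fV$, Eq.~\eqref{eq:Lambda} gives~\eqref{eq:dx}.

For $\eta<1$, differentiating the beam splitter and using~\eqref{eq:darkB} gives
\[
 \partial_\eta V=\frac{(b^\dagger e-e^\dagger b)V}{2\sqrt{\eta\gamma}}=\frac{(gv^\dagger-g^\dagger u)V}{2\eta}.
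\]
Since $zv-u=rw+(z-1)\varrho u$ and $\Sigma[(z-1)gu]=\eta/\gamma$, we obtain
\begin{equation}
 2\eta\re\Lambda(\partial_\eta V)=\Sigma[g(zv-u)]=\Sigma[rgw]+\frac{s\eta}\gamma-\Sigma\bigl[(z-1)(s-\varrho)(g^2+\zeta gh)\bigr].
\end{equation}
By~\eqref{eq:idb}, the last term is $O(\delta)$, and so is the last term of~\eqref{eq:ida}. Because $K_1,L_1\geq0$, Eq.~\eqref{eq:ida} then gives $\Sigma[rgw]\geq s-O(\delta)$. Thus $2\re\Lambda(\partial_\eta V)\geq s/(\eta\gamma)-O(\delta)$, which is~\eqref{eq:deta}.
\end{proof}

\subsection{Integration and removal of the damping}

The error $\delta$ contains the input energy $n_a$, on which we have no uniform bound. We cancel this term by increasing the damping while the channel parameters move.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Move the parameters of one mode along a smooth admissible path indexed by $t\in[0,1]$. We allow two kinds of path: $x$ increases at fixed $\eta$, or $\eta<1$ decreases at fixed $x$. Write $\Gamma_t$ for the value of $\Gamma$ along the path, and fix $\varepsilon>0$. By Lemma~\ref{lem:derivative}, there is $C>0$ such that this motion contributes at most $\dot\Gamma_t+\varepsilon+C\delta$ to $2\re\Lambda(\dot V)$.

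Give the moving mode the damping $\mu(t)=\mu_0e^{2Ct}$, and give the other modes the damping $\mu_0$. Call the resulting operator $V_t$. By~\eqref{eq:Lambda}, the change of damping contributes $-2C\mu n_a$ to $2\re\Lambda(\dot V)$. For $\mu\leq1$, we have $\delta\leq2\mu(n_a+1)$. If $\mu_0$ is small enough, then at every $t$,
\begin{equation}\label{eq:slope}
 2\re\Lambda(\dot V)\leq\dot\Gamma_t+\varepsilon+2C\mu(t)<\dot\Gamma_t+2\varepsilon.
\end{equation}
Applying~\eqref{eq:support} at a maximizer for $V_t$ gives
\[
 \ln Z(V_{t'})\geq\ln Z(V_t)+2\re\Lambda(\dot V)\,(t'-t)+o(\abs{t'-t}).
\]
By~\eqref{eq:slope}, the continuous function $\ln Z(V_t)-\Gamma_t-2\varepsilon t$ takes strictly larger values just to the left of every $t\in(0,1]$. Its maximum is therefore at $t=0$, and
\[
 \ln Z(V_1)-\Gamma_1\leq\ln Z(V_0)-\Gamma_0+2\varepsilon.
\]
Removing the damping can only increase $Z(V_0)$. On the left, let $\mu_0\downarrow0$ and use lower semicontinuity. Then let $\varepsilon\downarrow0$. We conclude that the undamped quantity
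\begin{equation}\label{eq:excess}
 \ln Z\Bigl(\bigotimes_iV_{\eta_i,x_i}\Bigr)-\sum_i\Gamma(\eta_i,x_i)
\end{equation}
does not increase along either kind of path.

Start every mode at $(\eta_0,x_0)$, with $0<x_0<x$. Take $\eta_0=\eta$ for an amplifier and $\eta<\eta_0<1$ for an attenuator. Move the modes to $(\eta,x)$ one at a time. The paths are admissible, because $\abs\gamma$ and $N$ never exceed their final values. By Lemma~\ref{lem:initial}, the initial value of~\eqref{eq:excess} is at most $-n\ln[\min\{1,\eta_0\}(1-\sqrt{x_0})^2]$. This tends to zero as $x_0\downarrow0$ and, for the attenuator, $\eta_0\uparrow1$.
\end{proof}

\section{Completion of the proofs of the coding theorems}\label{sec:completion}

For $\cG_{\eta,N}^{\otimes n}$, the bath photon numbers $\bk=(k_1,\ldots,k_n)$ have the distribution $P(\bk)=(1-x)^nx^{\abs\bk}$, where $\abs\bk=\sum_ik_i$. For a fixed code, let $F_\bk\in[0,1]$ be its fidelity when the bath is in the Fock state $\ket\bk$. Then $F=\sum_\bk P(\bk)F_\bk$, and $F_\bk$ does not depend on $N$. A similar conditioning on the noise is used for depolarizing channels in~\cite{MF}.

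\subsection{The fidelity bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $N>0$. For admissible parameters, Lemma~\ref{lem:oneshot} and Proposition~\ref{prop:sharp} give
\begin{equation}\label{eq:generating}
 \sum_\bk x^{\abs\bk}F_\bk\leq\Bigl(\frac{e^{nq_\eta}}M\Bigr)^s(1-x^\alpha)^{-n/\alpha}.
\end{equation}
Since $(1-x)(1-x^\alpha)^{-1/\alpha}=e^{-sH_\alpha(\theta_N)}$, case~(A) proves the theorem for $\alpha\geq2$.

Now let $1\leq\alpha<2$, and assume only that $\abs\gamma(2N+1)\leq1/16$. The bath with parameter $x'=x^{\alpha/2}$ has an occupation $N'$ with
\[
 2N'+1=\frac{1+x'}{1-x'}\leq\frac{(1+\sqrt x)^2}{1-x}\leq2(2N+1).
\]
Case~(B) thus allows us to apply~\eqref{eq:generating} to $x'$ at order two. After multiplication by $(1-x)^{n\alpha/2}$, it reads
\begin{equation}\label{eq:half}
 \sum_\bk P(\bk)^{\alpha/2}F_\bk\leq\Bigl(\frac{e^{nq_\eta}}M\sum_\bk P(\bk)^\alpha\Bigr)^{1/2}.
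\end{equation}
For $1<\alpha<2$, H\"older's inequality and $F_\bk\leq1$ give
\[
 F\leq\Bigl(\sum_\bk P(\bk)^\alpha\Bigr)^{1-2s}\Bigl(\sum_\bk P(\bk)^{\alpha/2}F_\bk\Bigr)^{2s}
 \leq\Bigl(\frac{e^{nq_\eta}}M\Bigr)^s\Bigl(\sum_\bk P(\bk)^\alpha\Bigr)^{1/\alpha},
\]
which is~\eqref{eq:main}. The case $N=0$ follows by using the order $\alpha-2N$ and letting $N\downarrow0$.

Finally, fix a code for $\cA_\nu$ and use it on the channel~\eqref{eq:compose}. As $\eta\uparrow1$, its output converges in trace norm to the output for $\cA_\nu$, and $Q_\alpha(\cG_{\eta,N})\to Q_\alpha(\cA_\nu)$. Moreover, $(1-\eta)(2N+\alpha)\to2\nu<1/16$ for each fixed $\alpha$. Hence~\eqref{eq:main} passes to the limit.
\end{proof}

\subsection{Random codes at high photon number}

We use Klesse's random coding bound~\cite{Klesse}. Let $\cN$ be a completely positive, trace-nonincreasing map between finite-dimensional systems, with $K$ Kraus operators, and let $\pi$ be the maximally mixed input. For a Haar-random $M$-dimensional code subspace, the entanglement fidelity under optimal recovery has average at least
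\begin{equation}\label{eq:klesse}
 \Tr\cN(\pi)-\sqrt{MK}\,\norm{\cN(\pi)}_2 .
\end{equation}

\begin{lemma}[Achievable fidelity]\label{lem:achieve}
For $\cG_{\eta,N}$ and every integer $j\geq0$,
\begin{equation}
 F^*(n,M)\geq\Pr\{\abs\bk\leq j\}\Biggl(1-\sqrt{M\binom{n+j}{n}e^{-(n-1)q_\eta}}\,\Biggr).
\end{equation}
\end{lemma}

\begin{proof}
The claim is trivial for $n=1$, so let $n\geq2$. Restrict the input to the $m$-photon subspace, of dimension $d_m=\binom{m+n-1}{m}\geq M$. Let $\Pi_l$ project onto $l$ photons at the receiver. Define $\cN_l$ by the Kraus operators $\sqrt{P(\bk)}\,\Pi_l\bra{\bk'}U_\eta^{\otimes n}\ket\bk$ with $\abs\bk\leq j$, where $\ket{\bk'}$ runs over the Fock states of the modes $e$.

A beam splitter conserves the sum of the photon numbers, and an amplifier conserves their difference. Thus $\abs{\bk'}=\abs\bk\pm(m-l)$, and at most $\binom{n+j}nd_{\abs{m-l}+j}$ of these operators are nonzero. Passive linear optics acts irreducibly on each photon-number subspace. By covariance and Schur's lemma, $\cN_l(\pi)=p_l\Pi_l/d_l$, where $\sum_lp_l=\Pr\{\abs\bk\leq j\}$.

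The decoder measures $l$ and applies the optimal recovery for $\cN_l$. Bath patterns with $\abs\bk>j$ contribute nonnegatively to the fidelity. Averaging over one common random subspace and using~\eqref{eq:klesse} gives
\[
 F^*(n,M)\geq\sum_lp_l\max\Biggl\{0,\ 1-\sqrt{M\binom{n+j}n\frac{d_{\abs{m-l}+j}}{d_l}}\,\Biggr\}.
\]
Let $m\to\infty$ with $n$ and $j$ fixed. The received photon number has mean $\eta m+O(1)$ and variance $O(m)$. Hence $d_{\abs{m-l}+j}/d_l$ converges in probability to $(\abs{1-\eta}/\eta)^{n-1}$.
\end{proof}

\subsection{Evaluation of the exponent}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
In part~(b), $\theta_{N_\alpha}=\theta_N^\alpha/\Tr\theta_N^\alpha$. This implies that
\[
 s\,[H_\alpha(\theta_N)-H(\theta_{N_\alpha})]=D(\theta_{N_\alpha}\|\theta_N).
\]
In part~(a), the choice $\alpha=e^\Delta$ gives $s(Q+\Delta-Q_\alpha)=\Delta-1+e^{-\Delta}$. Theorem~\ref{thm:main} therefore gives the stated upper bounds on $F$ for every $n$.

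For achievability, we code for a colder bath, following the change-of-channel idea of Dueck and K\"orner~\cite{DK}. The standard entropy bounds on binomial coefficients give
\begin{equation}
 \binom{n+j}n\leq e^{nH(\theta_{j/n})},\qquad\Pr\{\abs\bk=j\}\geq\frac{e^{-nD(\theta_{j/n}\|\theta_N)}}{(n+j+1)^2}.
\end{equation}
Let $M=\lceil e^{n\mathsf R}\rceil$, and let $M'$ be the smaller of $M$ and $\lfloor\frac14e^{(n-1)q_\eta-nH(\theta_{j/n})}\rfloor$. Embedding an $(n,M')$ code into systems of dimension $M$ multiplies its fidelity by $M'/M$. Lemma~\ref{lem:achieve} thus gives
\begin{equation}\label{eq:lower}
 F^*(n,M)\geq\frac{M'}{2M}\,\frac{e^{-nD(\theta_{j/n}\|\theta_N)}}{(n+j+1)^2}.
\end{equation}
For part~(b), take $j=\lfloor nN_\alpha\rfloor$. Then $M'/M=e^{-o(n)}$, and the exponents match.

For part~(a), the receiver can turn $\cA_\nu$ into the channel~\eqref{eq:compose}. Choose $\eta=1-1/n$, so that $N=(n-1)\nu$ and $q_\eta=\ln(n-1)$. Take $j=\lfloor nNe^{-\Delta}\rfloor=O(n^2)$. Then $q_\eta-H(\theta_{j/n})\to Q+\Delta$ and $D(\theta_{j/n}\|\theta_N)\to\Delta-1+e^{-\Delta}$. Again $M'/M=e^{-o(n)}$, and~\eqref{eq:lower} completes the proof.
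\end{proof}

\subsection{The second-order rate}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Consider $\cG_{\eta,N}$, and put $\iota=-\ln P(\bk)$. For real $t$, the patterns with $\iota>t$ satisfy $P(\bk)\leq e^{-t/2}P(\bk)^{1/2}$. Eq.~\eqref{eq:half} at $\alpha=1$ therefore gives
\[
 F^*(n,M)\leq\Pr\{\iota\leq t\}+\sqrt{e^{nq_\eta-t}/M}.
\]
The event $\{\iota\leq t\}$ has the form $\{\abs\bk\leq j\}$ and contains at most $e^t$ patterns. Lemma~\ref{lem:achieve} therefore gives
\[
 F^*(n,M)\geq\Pr\{\iota\leq t\}-\sqrt{Me^{t-(n-1)q_\eta}}.
\]
Choose $t$ in each bound so that the square root equals $n^{-1/2}$. With $Y=nq_\eta-\iota$, we obtain
\begin{equation}\label{eq:sandwich}
 \Pr\{Y\geq\ln M+\ln n+q_\eta\}-\frac1{\sqrt n}\leq F^*(n,M)\leq\Pr\{Y\geq\ln M-\ln n\}+\frac1{\sqrt n}.
\end{equation}
The variable $Y$ is a sum of $n$ independent, identically distributed terms with mean $Q$, variance $\mathsf V>0$, and finite third moment. The Berry--Esseen theorem gives the expansion.

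For $\cA_\nu$, let $\eta\uparrow1$ in~\eqref{eq:compose} with the code fixed. Each term of $Y$ converges in distribution to $-\ln\nu$ minus a standard exponential variable. The limit has mean $Q$ and variance one, and the upper bound in~\eqref{eq:sandwich} passes to the limit. For the lower bound, again take $\eta=1-1/n$. Then $q_\eta\leq\ln n$, and the terms of $Y$ have mean $Q+O(1/n)$, variance $1+O(1/n)$, and uniformly bounded third moments. The Berry--Esseen theorem applies to both bounds.
\end{proof}

\section{Conclusion and future research}\label{sec:conclusion}

For additive Gaussian noise with $\nu<1/32$, the strong converse exponent of entanglement generation is $\Delta-1+e^{-\Delta}$ at every rate gap $\Delta>0$. For thermal attenuators and amplifiers, it is a relative entropy between two thermal baths, on the interval of rates specified by~\eqref{eq:lownoise}. In these low-noise regimes, the exponent and the second-order rate depend only on the statistics of the noise and the volume ratio $e^{q_\eta}$, and random codes at high energy attain both.

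Three problems are left open.

\paragraph{Higher noise.}
The constant in~\eqref{eq:lownoise} comes from simple estimates in Lemma~\ref{lem:rigid} and has not been optimized. Lemmas~\ref{lem:four} and~\ref{lem:identities} hold at every noise level. It would be valuable to know whether~\eqref{eq:main} holds for $\alpha$ near one throughout the capacity regions of~\cite{Mele,Pirandola,Zhuang}. Some noise restriction is needed, because non-Gaussian inputs can exceed the Holevo--Werner rate~\cite{Mele}.

\paragraph{Pure loss and the remaining rates.}
For pure loss with $\eta>15/16$, Theorem~\ref{thm:main} gives $F\leq(e^{nq_\eta}/M)^{1-16(1-\eta)}$, but it does not determine the exponent. We have also not determined the exponent of the thermal attenuator or amplifier beyond the interval in Theorem~\ref{thm:exponent}. The example in Section~\ref{sec:main} shows that finite-energy codes become relevant for the attenuator at high rates, so a different formula is needed there.

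\paragraph{Photon-number constraints.}
The damping $\mu$ acts as a Lagrange multiplier for the input photon number, and we used only the limit $\mu\downarrow0$. Identifying the maximizers at fixed $\mu$ would be the natural route to the exponent under a photon-number cutoff.

\begin{thebibliography}{99}
\bibitem{AS} A.~Arqand and G.~Smith. No advantage from classical assistance for energy-constrained bosonic dephasing channels. arXiv:2610.13854, 2026.
\bibitem{BT} S.~Beigi and M.~Tomamichel. Strong converses for quantum channel capacities from blowing-up lemmata. arXiv:2609.11771, 2026.
\bibitem{Bhalerao} S.~Bhalerao, L.~Lami, F.~Leditzky, D.~Leung, F.~A. Mele, G.~Smith, and M.~Tomamichel. Single-letter quantum capacity of low-noise channels. arXiv:2612.22841, 2026.
\bibitem{CT} H.-C. Cheng and M.~Tomamichel. No information transmission through quantum channels above capacity. arXiv:2609.08998, 2026.
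\bibitem{DTG} G.~De~Palma, D.~Trevisan, and V.~Giovannetti. The one-mode quantum-limited Gaussian attenuator and amplifier have Gaussian maximizers. \emph{Ann. Henri Poincar\'e}, 19:2919, 2018.
\bibitem{DK} G.~Dueck and J.~K\"orner. Reliability function of a discrete memoryless channel at rates above capacity. \emph{IEEE Trans. Inf. Theory}, 25:82, 1979.
\bibitem{HP} J.~Harrington and J.~Preskill. Achievable rates for the Gaussian quantum channel. \emph{Phys. Rev. A}, 64:062301, 2001.
\bibitem{HW} A.~S. Holevo and R.~F. Werner. Evaluating capacities of bosonic Gaussian channels. \emph{Phys. Rev. A}, 63:032312, 2001.
\bibitem{Klesse} R.~Klesse. Approximate quantum error correction, random codes, and quantum channel capacity. \emph{Phys. Rev. A}, 75:062315, 2007.
\bibitem{Kondra} T.~V. Kondra, R.~Brinster, H.~Kampermann, D.~Bru\ss, and N.~Wyderka. Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels. arXiv:2608.01308, 2026.
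\bibitem{MF} H.~Mao and K.~Fang. Quantum capacity of all low-noise channels: exact solution and high orders. arXiv:2612.20522, 2026.
\bibitem{Mele} F.~A. Mele, G.~Catalano, M.~Fanizza, V.~Giovannetti, and L.~Lami. Bosonic quantum communication beyond the thermal threshold. arXiv:2607.27449v3, 2026.
\bibitem{MW} C.~Morgan and A.~Winter. ``Pretty strong'' converse for the quantum capacity of degradable channels. \emph{IEEE Trans. Inf. Theory}, 60:317, 2014.
\bibitem{Pirandola} S.~Pirandola. Exact quantum capacities of low-noise bosonic Gaussian channels. arXiv:2612.25094, 2026.
\bibitem{SW} N.~Sharma and N.~A. Warsi. Fundamental bound on the reliability of quantum information transmission. \emph{Phys. Rev. Lett.}, 110:080501, 2013.
\bibitem{TWW} M.~Tomamichel, M.~M. Wilde, and A.~Winter. Strong converse rates for quantum communication. \emph{IEEE Trans. Inf. Theory}, 63:715, 2017.
\bibitem{Wilde} M.~M. Wilde. Strong converse for the quantum capacity of the pure-loss bosonic channel. arXiv:2609.16608, 2026.
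\bibitem{WTB} M.~M. Wilde, M.~Tomamichel, and M.~Berta. Converse bounds for private communication over quantum channels. \emph{IEEE Trans. Inf. Theory}, 63:1792, 2017.
\bibitem{WPG} M.~M. Wolf, D.~P\'erez-Garc\'ia, and G.~Giedke. Quantum capacities of bosonic channels. \emph{Phys. Rev. Lett.}, 98:130501, 2007.
\bibitem{Zhuang} Q.~Zhuang. Near-optimality and exact optimality of thermal encoding over bosonic thermal-loss channels. arXiv:2612.27473, 2026.
\end{thebibliography}

\appendix
\section{Proof of the scalar estimates}\label{app:scalar}

We prove Lemma~\ref{lem:scalar}. By continuity, we may assume that $p\neq1$ and $p\neq\zeta$.

\step{1. The range of $\lambda_\zeta$.}
Put $\varphi(p)=(p-1)/(p^\alpha-1)$, which is decreasing because $p^\alpha$ is convex. Then $p\varrho(p)=1-\varphi(p)$ is increasing, and $\varrho(p)=1-\varphi(1/p)$ is decreasing. The second fact gives $\lambda_\zeta\geq0$. Write $\varphi[\zeta,p]=(\varphi(p)-\varphi(\zeta))/(p-\zeta)$. The first fact gives
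\begin{equation}\label{eq:lambda-phi}
 1-\lambda_\zeta=\frac{p\varrho(p)-\zeta\varrho(\zeta)}{(p-\zeta)\varrho(p)}=-\frac{\varphi[\zeta,p]}{\varrho(p)}\geq0.
\end{equation}
The same argument applies with $1$ in place of $\zeta$.

\step{2. The functions $\ell_1$ and $\ell_\zeta$.}
With $p=e^{2\vartheta}$,
\[
 \frac{\ell_1}{r+1/p}=\frac{\sinh((\alpha-1)\vartheta)}{2\sinh\vartheta\cosh(\alpha\vartheta)}=\frac{T-1}2\leq\frac{\alpha-1}2.
\]
The bound on $\zeta\ell_\zeta$ follows from $\ell_\zeta(p)=\zeta^{\alpha-2}\ell_1(p/\zeta)$.

\step{3. A formula for $\Psi$.}
Put $t=\tanh\vartheta=(p-1)/(p+1)$ and $t_0=(\zeta-1)/(\zeta+1)$. For both channel types, $-t_0/\gamma=1/[\abs\gamma(2N+1)]$. Define
\[
 \mathcal B(t)\coloneqq\coth(\alpha\vartheta)-\frac{\coth\vartheta}\alpha,\qquad c\coloneqq\frac{t}{\tanh((\alpha-1)\vartheta)}.
\]
Direct substitution gives
\[
 \varphi[1,p]=\frac{\mathcal B(t)-s}2,\qquad\frac{1-\zeta}{p-\zeta}=-\frac{t_0(1-t)}{t-t_0},\qquad\frac{1-t}{\varrho(p)}=1+c.
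\]
By~\eqref{eq:lambda-phi} and the symmetry of second divided differences,
\begin{equation}\label{eq:Psi}
 \Psi=\frac{1-\zeta}{\gamma\varrho(p)}\,\frac{\varphi[1,p]-\varphi[1,\zeta]}{p-\zeta}
 =\frac{1+c}{2\abs\gamma(2N+1)}\,\frac{\mathcal B(t)-\mathcal B(t_0)}{t-t_0}.
\end{equation}

\step{4. A lower bound on the slope of $\mathcal B$.}
Put $\kappa=(\alpha^2-1)/3$. For $\vartheta>0$, use $\alpha^{2j}-1\geq j(\alpha^2-1)$ in the power series of $\sinh$, and then use $\vartheta\geq t+t^3/3$. This gives
\[
 \frac{\sinh(\alpha\vartheta)}{\alpha\sinh\vartheta}\geq1+\frac{\alpha^2-1}2\Bigl(\frac\vartheta t-1\Bigr)\geq1+\frac{\kappa t^2}2.
\]
All three expressions are even in $\vartheta$. Consequently,
\[
 \mathcal B'(t)=\frac1{\alpha t^2}\Bigl(1-\frac{\alpha^2\sinh^2\vartheta}{\sinh^2(\alpha\vartheta)}\Bigr)\geq\frac{\kappa}{\alpha(1+\kappa t^2)}.
\]
Integrate between $t_0$ and $t$, and bound the resulting difference of arctangents from below by its sine. We obtain
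\begin{equation}\label{eq:slopeB}
 \frac{\mathcal B(t)-\mathcal B(t_0)}{t-t_0}\geq\frac{\kappa}{\alpha\sqrt{(1+\kappa t^2)(1+\kappa t_0^2)}}.
\end{equation}

\step{5. Completion.}
The addition formula for $\tanh$ gives $T\leq1+1/c$, so $1+c\geq cT$. Since $\alpha-1\geq1$, we have $c\geq1/(\alpha-1)$. Also $c\geq\abs t$. Hence $1+\kappa t^2\leq c^2[(\alpha-1)^2+\kappa]$. Moreover,
\[
 (2N+1)^2(1+\kappa t_0^2)=(2N+1)^2+\kappa\leq(2N+\alpha)^2.
\]
Substituting these bounds and~\eqref{eq:slopeB} into~\eqref{eq:Psi} gives
\[
 \Psi\geq\frac{\kappa}{2\alpha\sqrt{(\alpha-1)^2+\kappa}}\cdot\frac T{\abs\gamma(2N+\alpha)}.
\]
The first factor is at least $1/(4\sqrt3)$ exactly when $3\alpha^2-2\alpha-2\geq0$, which holds for $\alpha\geq2$.\hfill$\square$

\end{document}
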